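# The optimal convergence factor of deterministic projection methods for strongly monotone nonconvex variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast projections can solve the inequality $\langle Tu,v-u\rangle+\frac c2\|v-u\|^2\ge0$, $v\in K$, on a uniformly $r$-prox-regular set $K$ that admits nearest points. The operator $T$ is $\mu$-strongly monotone and $L$-Lipschitz on the whole Hilbert space, and $0\le c<\mu<L$. A solution is assumed to exist with $\|Tu\|\le B$, where $B>0$ and $B\ge cr$. Consider all deterministic methods that know $T$ and access $K$ through an arbitrary selection of nearest points. In infinite dimension, their best worst-case asymptotic convergence factor per projection is exactly

$$\min\left\{\frac{\alpha}{\sqrt{\alpha^2+\gamma^2}},\ \frac{\alpha}{\sqrt{\alpha^2+\Gamma^2}+\Gamma}\right\},$$

where $\alpha=\sqrt{L^2-\mu^2}$, $\gamma=\mu-c$ and $\Gamma=\mu-\frac12(c+B/r)$. An implicit method attains the first factor from every starting point, with no prox-regularity and no bound $B$. For $L\ge2\mu$, explicit methods are asymptotically optimal up to an absolute constant in the number of steps. We also obtain global convergence for solvable systems of general nonconvex variational inequalities under a spectral radius condition.

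**MSC (2020):** 47J20; 49J40; 65K15; 90C60.

**Keywords:** nonconvex variational inequalities, projection methods, uniformly prox-regular set, strongly monotone operator, optimal convergence factor.

## 1 Introduction

The theory of variational inequalities begun by Stampacchia [1] has been tied to projections since its first years. Suppose that $T$ is $\mu$-strongly monotone and $L$-Lipschitz and that $K$ is closed and convex. For a suitable step $\rho$, the map $P_K(I-\rho T)$ is then a contraction with factor $\sqrt{1-\mu^2/L^2}$ [2]. Splitting methods with an implicit step in $T$ improve this to $\sqrt{(L-\mu)/(L+\mu)}$ per projection [3,4].

Uniformly prox-regular sets [5,6] are the usual setting for carrying these results beyond convexity. Bounkhel et al. [7] and Noor [8] proposed projection methods on such sets. Wen [9] treated systems, and Wen, Long and Gong [10] studied a system with a quadratic regularizing term and two auxiliary operators. Their article is our starting point. Ansari and Balooee [11,12] found errors in fixed point formulations used in this literature and gave corrected results for regularized problems.

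The convergence proofs in this line of work rest on a Lipschitz estimate for $P_K$ that holds in a tube around $K$. The estimate cannot hold everywhere, because a set with an everywhere defined, single-valued, continuous projection is convex [13]. The points being projected must therefore be kept in the tube. Related results for minimization require a good starting point [14] or a small restricted condition number [15]. The splitting results of Dao and Phan [16] allow one operator to be monotone only after a multiple of the identity is added, but the full normal cone of a nonconvex prox-regular set lacks this property. These results do not say whether projections can solve the nonconvex problem from an arbitrary start, or how much prox-regularity helps.

We answer both questions for solvable problems whose operator is strongly monotone and Lipschitz on the whole space. The regularization constant may be any $c\in[0,\mu)$, which is exactly the range in which uniqueness is guaranteed.

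First, prox-regularity is not needed for convergence. One method converges linearly from every start on every set that admits nearest points (Theorem 4.1). For $c=0$ its factor is the classical number $\sqrt{1-\mu^2/L^2}$.

Second, we find the exact optimal asymptotic factor per projection on $r$-prox-regular sets, over all deterministic methods in an infinite-dimensional space (Theorem 4.2). This is the main result. Given the bound $\|Tu\|\le B$ at the solution, with $B\ge cr$, prox-regularity improves the optimal factor if and only if

$$\frac Br<2\mu-c-\frac{(\mu-c)^2}{\sqrt{L^2-2c\mu+c^2}}. \tag{1.1}$$

When (1.1) fails, prox-regular sets are exactly as hard as arbitrary ones. For large $L/\mu$, the number of projections per digit of accuracy has order $L/\mu$ if $c+B/r<2\mu$, and order $(L/\mu)^2$ otherwise.

The lower bound uses the resisting oracle of Nemirovsky and Yudin [17], in the form that reveals one block of coordinates per query [18]. See [19] for bounds of this kind for convex–concave saddle problems. The new ingredient is a convex subset of a sphere that hides the solution both from projections of nearby points and from projections of distant points. We finish with explicit methods (Theorem 4.3) and with the system of [10] (Theorem 4.4).

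## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty and closed. We write $d_K$ for the distance to $K$ and $P_K[z]$ for the set of points of $K$ nearest to $z$. The set $K$ is *proximinal* if $P_K[z]$ is never empty. This is automatic when $K$ is compact or $\dim H<\infty$. Expanding squares shows that, for $x\in K$,

$$x\in P_K[z]\iff\langle z-x,v-x\rangle\le\tfrac12\|v-x\|^2\quad\forall v\in K. \tag{2.1}$$

**Definition 2.1.** The proximal normal cone $N_K^P(x)$ consists of the vectors $\xi$ such that $x\in P_K[x+t\xi]$ for some $t>0$.

**Definition 2.2** [5,6]. Let $0<r<\infty$. The set $K$ is uniformly $r$-prox-regular if

$$\langle\xi,v-x\rangle\le\frac{\|\xi\|}{2r}\|v-x\|^2\qquad\forall x,v\in K,\ \xi\in N_K^P(x).$$

**Lemma 2.1.** If $C\ne\{0\}$ is a closed convex cone, then $K=\{x\in C:\|x\|=r\}$ is uniformly $r$-prox-regular.

**Proof.** Let $x,v\in K$ and $\xi\in N_K^P(x)$. Write $\xi=\lambda x+\xi'$ with $\xi'\perp x$. The curve $t\mapsto r(x+tv)/\|x+tv\|$ lies in $K$ for small $t\ge0$ and has initial velocity $v-\langle v,x\rangle x/r^2$. By (2.1), the inner product of $\xi$ with this velocity is nonpositive, that is, $\langle\xi',v\rangle\le0$. Hence

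$$\langle\xi,v-x\rangle\le\lambda\langle x,v-x\rangle=-\frac\lambda2\|v-x\|^2\le\frac{\|\xi\|}{2r}\|v-x\|^2.\qquad\square$$

Let $T_1,T_2:H\times H\to H$ and $g,h:H\to H$, and let $\rho,\eta>0$ and $c\ge0$. The system of general nonconvex variational inequalities asks for $x^*,y^*\in K$ such that

$$\langle\rho T_1(y^*,x^*)+x^*-g(y^*),v-x^*\rangle+\frac c2\|v-x^*\|^2\ge0\quad\forall v\in K, \tag{2.2a}$$

$$\langle\eta T_2(x^*,y^*)+y^*-h(x^*),v-y^*\rangle+\frac c2\|v-y^*\|^2\ge0\quad\forall v\in K. \tag{2.2b}$$

For $c=1/r$ this is the system of [10], with every point of $K$ admitted as a test point. It is an instance, on $K\times K$, of the following problem: given $T:H\to H$, find $u\in K$ such that

$$\langle Tu,v-u\rangle+\frac c2\|v-u\|^2\ge0\quad\forall v\in K. \tag{2.3}$$

If $K$ is convex and $c=0$, then (2.3) is Stampacchia's problem. If $c=1/r$, it is problem (2.5) of [10]. By (2.1), every solution of (2.3) satisfies

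$$0\in Tu+N_K^P(u). \tag{2.4}$$

Conversely, on a uniformly $r$-prox-regular set, a solution of (2.4) with $\|Tu\|\le B$ solves (2.3) with $c=B/r$. Thus, once such a bound $B$ is given, nothing is lost by assuming $c\le B/r$. The case $c=B/r$ is the inclusion (2.4) itself.

**Definition 2.3.** An operator $T:H\to H$ is $\mu$-strongly monotone and $L$-Lipschitz if, for all $x,y\in H$,

$$\langle Tx-Ty,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Tx-Ty\|\le L\|x-y\|.$$

From now on $T$ has these properties, and

$$0\le c<\mu<L,\qquad\alpha=\sqrt{L^2-\mu^2},\qquad\gamma=\mu-c.$$

For $0\le t<\mu$, the operator $T-tI$ is $(\mu-t)$-strongly monotone. It is also $L$-Lipschitz, since $L^2-2t\mu+t^2\le L^2$. Every strongly monotone Lipschitz operator is a bijection of $H$, by the contraction principle.

**Remark 2.1.** Two solutions $u,u'$ of (2.3) satisfy

$$\mu\|u-u'\|^2\le\langle Tu-Tu',u-u'\rangle\le c\|u-u'\|^2,$$

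so they coincide. This fails for $c\ge\mu$: if $T=\mu I$ and $K$ is a sphere about the origin, every point of $K$ is a solution.

The next estimate is a shifted form of the contraction bound for reflected resolvents [3,4].

**Lemma 2.2.** Let $0\le k<\mu$ and $b>0$, and put

$$A=T+(b-k)I,\qquad Q(k,b)=\left(\frac{\alpha^2+(\mu-k-b)^2}{\alpha^2+(\mu-k+b)^2}\right)^{1/2}<1.$$

Then $\|(b+k)(p-u)-(Tp-Tu)\|\le Q(k,b)\|Ap-Au\|$ for all $p,u\in H$.

**Proof.** Assume $p\ne u$. Let $d$ and $t$ be $p-u$ and $Tp-Tu$, each divided by $\|p-u\|$. Put $m=\langle t,d\rangle\ge\mu$ and $W=\|t+(b-k)d\|^2$. Then

$$W-\|t-(b+k)d\|^2=4b(m-k).$$

Since $\|t\|\le L$,

$$\frac W{m-k}\le\frac{L^2+b^2-k^2}{m-k}+2(b-k).$$

The right side is largest at $m=\mu$, where it equals $[\alpha^2+(\mu-k+b)^2]/(\mu-k)$. Therefore $4b(m-k)\ge(1-Q(k,b)^2)W$. □

We also need the basic inequality for Tseng's step [20].

**Lemma 2.3.** Let $F:H\to H$ be $L$-Lipschitz and let $p,\xi,u\in H$. Put

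$$y=p-\frac{Fp+\xi}{2L},\qquad p^+=p-\frac{Fy+\xi}{2L}.$$

Then

$$L\|p^+-u\|^2\le L\|p-u\|^2-\tfrac{3L}4\|y-p\|^2-\langle Fy+\xi,y-u\rangle.$$

**Proof.** Insert $\|p^+-y\|\le\frac12\|y-p\|$ into the identity

$$\|p^+-u\|^2=\|p-u\|^2+2\langle p^+-p,y-u\rangle+\|p^+-y\|^2-\|p-y\|^2.\qquad\square$$

Finally, we specify the methods over which we optimize.

**Definition 2.4.** Fix $\mu,L,c$, a point $p_0\in H$, and $r,B,D>0$ with $B\ge cr$. An *instance* consists of an operator $T$ as above, a uniformly $r$-prox-regular set $K$, and a map $P:H\to K$ with $P(z)\in P_K[z]$. We require that (2.3) has a solution $u$ with

$$\|Tu\|\le B,\qquad\|u-p_0\|\le D.$$

A *deterministic method with $N$ projections* knows $T$, $p_0$ and all the constants. It chooses $z_1,\dots,z_{N+1}\in H$ in turn, each $z_j$ being an arbitrary function of these data and of $P(z_1),\dots,P(z_{j-1})$. Its output is $z_{N+1}$. We set

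$$e_N=\inf_{\text{methods}}\ \sup_{\text{instances}}\|z_{N+1}-u\|.$$

By translation, $e_N$ does not depend on $p_0$.

## 3 Projection methods

We first relate (2.3) to a fixed point problem. We then record a monotonicity property that the projection onto any set has relative to the solution.

**Lemma 3.1.** Let $a>0$.

(i) A point $u\in K$ satisfies $u\in P_K[u-Tu/a]$ if and only if it solves (2.3) with $a$ in place of $c$.

(ii) Let $u$ solve (2.3), let $x\in P_K[z]$, and put $\xi=a(z-x)$. Then

$$\langle\xi+Tu,x-u\rangle\ge-\frac{c+a}2\|x-u\|^2. \tag{3.1}$$

If $K$ is uniformly $r$-prox-regular, then also

$$\langle\xi+Tu,x-u\rangle\ge-\frac{c+\|\xi\|/r}2\|x-u\|^2. \tag{3.2}$$

**Proof.** Part (i) is (2.1) with $z=u-Tu/a$. For (ii), problem (2.3) gives $\langle Tu,x-u\rangle\ge-\frac c2\|x-u\|^2$. Add the lower bound for $\langle\xi,x-u\rangle$ obtained by taking $v=u$ in (2.1) or in Definition 2.2. □

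Inequality (3.1) holds for every $z$, but it is useful only when the step $1/a$ is long. A long step can be made stable by averaging the values of an operator instead of the iterates.

**Algorithm 3.1.** Choose $0\le k<\mu$ and $b>0$, and let $A=T+(b-k)I$. Starting from $p_0\in H$, compute

$$x_n\in P_K\Big[p_n-\frac{Tp_n}{b+k}\Big], \tag{3.3a}$$

$$Ap_{n+1}=Ap_n+2b(x_n-p_n). \tag{3.3b}$$

The operator $A$ is Lipschitz and $(\mu-k+b)$-strongly monotone, so (3.3b) determines $p_{n+1}$. This equation does not involve $K$.

The choice $k=(\mu+c)/2$, $b=\gamma/2$ gives the following method.

**Algorithm 3.2.** Starting from $p_0\in H$, compute

$$x_n\in P_K[p_n-Tp_n/\mu],\qquad(T-cI)p_{n+1}=(T-cI)p_n+\gamma(x_n-p_n).$$

The implicit step can be avoided by carrying the projected point as a separate variable.

**Algorithm 3.3.** Let $a=(2\mu+c)/3$ and $F=T-aI$. Starting from $z_0=p_0\in H$, compute

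$$x_n\in P_K[z_n],\qquad y_n=p_n-\frac{Fp_n+az_n}{2L},$$

$$p_{n+1}=p_n-\frac{Fy_n+az_n}{2L},\qquad z_{n+1}=z_n+\frac\gamma{6a}(y_n-x_n).$$

Near the solution we shall also use Tseng's method [20].

**Algorithm 3.4.** Starting from $p_0\in H$, compute

$$x_n\in P_K\Big[p_n-\frac{Tp_n}{2L}\Big],\qquad p_{n+1}=x_n-\frac{Tx_n-Tp_n}{2L}.$$

**Remark 3.1.** Algorithm 3.1 is the Peaceman–Rachford scheme [3] for the pair $T-kI$ and $N_K^P+kI$. Moving a multiple of the identity from one term to the other is a known device [16,21]. What matters here is that, for the parameters of Algorithm 3.2, inequality (3.1) supplies all the monotonicity that is needed.

**Remark 3.2.** No choice of steps makes the classical iteration $x_{n+1}\in P_K[x_n-\rho_nTx_n]$ globally convergent. In $H=\mathbb C$, take the $r$-prox-regular set $K=\{0\}\cup\{x:|x|=2r\}$ and $Tx=(\mu+i\alpha)x$. The solution is $0$. If $L>2\mu/\sqrt3$, then $|x-\rho Tx|\ge(\alpha/L)|x|>r$ for every $x$ on the circle and every real $\rho$. An iteration started on the circle never leaves it.

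## 4 Main results

Put

$$\Gamma=\mu-\frac{c+B/r}2,\qquad q_1=\frac\alpha{\sqrt{\alpha^2+\gamma^2}},\qquad q_2=\frac\alpha{\sqrt{\alpha^2+\Gamma^2}+\Gamma},\qquad q_*=\min\{q_1,q_2\}.$$

Always $q_1<1$, whereas $q_2<1$ if and only if $\Gamma>0$. We first prove convergence of the implicit methods and then show that their factors cannot be improved.

**Theorem 4.1.** Let $K$ be proximinal and let $u$ solve (2.3).

(i) For every $p_0\in H$ and every choice of nearest points, Algorithm 3.2 satisfies

$$\max\{\|p_n-u\|,\|x_n-u\|\}\le\frac{2L}\gamma\,q_1^n\,\|p_0-u\|.$$

(ii) Suppose also that $K$ is uniformly $r$-prox-regular, $\|Tu\|\le B$ and $0<\nu<\Gamma$. Take $k=\mu-\nu$ and $b=\sqrt{\alpha^2+\nu^2}$. If $\|p_0-u\|\le(\Gamma-\nu)r/L$, then Algorithm 3.1 satisfies

$$\max\{\|p_n-u\|,\|x_n-u\|\}\le\frac{2L}b\left(\frac\alpha{\sqrt{\alpha^2+\nu^2}+\nu}\right)^n\|p_0-u\|.$$

**Proof.** Consider one step of Algorithm 3.1. Write $Q=Q(k,b)$ and

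$$\xi_n=(b+k)(p_n-x_n)-Tp_n.$$

This is the vector $\xi$ of Lemma 3.1 for the projection (3.3a), with $a=b+k$. Suppose that

$$\langle\xi_n+Tu,x_n-u\rangle\ge-k\|x_n-u\|^2. \tag{4.1}$$

Then $v=\xi_n+Tu+k(x_n-u)$ and $w=b(x_n-u)$ satisfy $\langle v,w\rangle\ge0$. Moreover,

$$w+v=(b+k)(p_n-u)-(Tp_n-Tu),\qquad w-v=Ap_{n+1}-Au.$$

Both $\|w-v\|$ and $\|w\|$ are at most $\|w+v\|$. Lemma 2.2 therefore gives

$$\max\{\|Ap_{n+1}-Au\|,\ b\|x_n-u\|\}\le Q\|Ap_n-Au\|. \tag{4.2}$$

Strong monotonicity of $A$ also gives $b\|p_n-u\|\le\|Ap_n-Au\|$.

In case (i) we have $b+k=\mu$ and $k=(c+\mu)/2$. Thus (4.1) is exactly (3.1), and it holds at every step. Here $Q=q_1$, $b=\gamma/2$, and $A=T-cI$ is $L$-Lipschitz. Iterating (4.2) proves (i).

In case (ii),

$$Q^2=\frac{b-\nu}{b+\nu}=\frac{\alpha^2}{(b+\nu)^2}.$$

Since $b,k\in[0,L]$, the operator $A$ is $2L$-Lipschitz. Hence

$$\|Ap_n-Au\|\le2(\Gamma-\nu)r \tag{4.3}$$

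holds for $n=0$. Assume that it holds for some $n$. The point $x_n$ is at least as close as $u$ to the point projected in (3.3a). Together with Lemma 2.2, this gives

$$\|\xi_n\|\le\|(b+k)(p_n-u)-Tp_n\|\le B+\|Ap_n-Au\|\le B+2(\Gamma-\nu)r=(2k-c)r.$$

Now (3.2) implies (4.1). So (4.2) holds, and (4.3) passes to $n+1$. Iterating (4.2) proves (ii). □

**Remark 4.1.** Nearest points can be replaced by approximate ones. Suppose that in Algorithm 3.2 the point $x_n\in K$ minimizes the squared distance only up to an error $\varepsilon_n$. Then (3.1) holds with an additional term $-\mu\varepsilon_n/2$, and the proof gives

$$\|Ap_{n+1}-Au\|^2\le q_1^2\|Ap_n-Au\|^2+\gamma\mu\varepsilon_n.$$

If $\varepsilon_n\to0$, then $p_n\to u$, and $x_n\to u$ by (3.3b). This covers every closed set on which (2.3) is solvable.

**Theorem 4.2.** Let $H$ be infinite-dimensional, let $0\le c<\mu<L$, and let $r,B,D>0$ with $B\ge cr$. Then

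$$\lim_{N\to\infty}e_N^{1/N}=q_*.$$

More precisely, for each $q\in(0,q_*)$ there are $s>0$ and a fixed affine operator $T$ with the following property. For every $N$, every deterministic method with $N$ projections has error at least $sq^N$ on some instance with this operator. The set in that instance is compact and is the intersection of a sphere of radius $r$ with a convex cone whose apex is the centre.

If prox-regularity is dropped from Definition 2.4, the limit is $q_1$.

**Proof.** *Step 1. The upper bound.* Theorem 4.1(i) gives $\limsup e_N^{1/N}\le q_1$, with or without prox-regularity.

Suppose $\Gamma>0$ and fix $\nu\in(0,\Gamma)$. After a number of steps that depends only on the constants, Algorithm 3.2 is within $(\Gamma-\nu)r/L$ of $u$. Continue from there with Algorithm 3.1, as in Theorem 4.1(ii). Letting $\nu\uparrow\Gamma$ gives $\limsup e_N^{1/N}\le q_2$. If $\Gamma\le0$, then $q_*=q_1$ and there is nothing more to prove in this step.

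*Step 2. The operator.* Fix $q\in(0,q_*)$ and put $\tau=\sqrt{1-q^2}$. The inequalities $q<q_1$ and $q<q_2$ are equivalent to

$$\gamma q<\alpha\tau,\qquad(2\mu-c-B/r)q<\alpha\tau^2.$$

If $c=B/r$, decrease $c$ slightly. Both inequalities persist, and a solution for the smaller constant is a solution for the original one. We may thus assume $c<B/r$ and choose $\lambda\in(c,B/r)$ so that

$$\gamma q\le\alpha\tau,\qquad(2\mu-c-\lambda)q\le\alpha\tau^2. \tag{4.4}$$

Fix a unit vector $f_0$. By pairing the vectors of an orthonormal basis of $f_0^\perp$, choose a linear operator $J$ with

$$J^*=-J,\qquad Jf_0=0,\qquad J^2=-I\ \text{ on }f_0^\perp.$$

For $0<s<r$, put $u_0=\sqrt{r^2-s^2}$ and

$$Tx=\mu x+\alpha Jx+\frac{(\lambda-\mu)r^2}{u_0}f_0,\qquad p_0=u_0f_0.$$

This operator is $\mu$-strongly monotone and $L$-Lipschitz.

Call $(f_i)_{i\ge1}$ a *frame* if $f_0,f_1,Jf_1,f_2,Jf_2,\dots$ are orthonormal. Given a frame, let $E_m$ be the span of $f_0,f_1,Jf_1,\dots,f_m,Jf_m$, and let $\pi_m$ be the orthogonal projector onto $E_m$. Put

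$$s_m=sq^m,\qquad u=u_0f_0+\tau\sum_{i\ge1}s_{i-1}f_i.$$

Then $\|u\|=r$, $\|u-\pi_mu\|=s_m$ and $\|u-p_0\|=s$. Also

$$\|Tu\|^2=\Big(\mu u_0+\frac{(\lambda-\mu)r^2}{u_0}\Big)^2+L^2s^2,$$

which tends to $\lambda^2r^2<B^2$ as $s\to0$. Fix $s\le D$ so small that $\|Tu\|\le B$. Neither $s$ nor $T$ depends on the frame.

*Step 3. The set.* For $m\ge0$ define two points of $E_{m+1}$:

$$v_m=\pi_mu+\frac{\tau s_m}{1+q^2}\,(f_{m+1}+qJf_{m+1}),\qquad w_m=\pi_mu+s_m(\tau f_{m+1}+qJf_{m+1}).$$

Their norms are given by

$$\|w_m\|=r,\qquad\|v_m\|^2=r^2-\frac{2q^2s_m^2}{1+q^2}. \tag{4.5}$$

Let $M$ be the closed convex hull of all the $v_m$ and $w_m$, which we call its generators. Both sequences tend to $u$, so $M$ is compact and contains $u$. It lies in the hyperplane $\langle\,\cdot\,,f_0\rangle=u_0>0$, so the cone that it generates is closed. Define

$$K=\{ry/\|y\|:y\in M\}.$$

This set is compact and contains $u$. By Lemma 2.1 it is uniformly $r$-prox-regular.

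Let $K_m\subset K$ be obtained in the same way from the convex hull of $v_0,w_0,\dots,v_m,w_m$. It depends on the frame only through $f_1,\dots,f_{m+1}$.

*Step 4. The point $u$ solves (2.3).* Put $\zeta=Tu-cu$. Then $\langle\zeta,u\rangle=(\lambda-c)r^2$. For $\|v\|=r$ we have $\frac12\|v-u\|^2=-\langle u,v-u\rangle$, so the left side of (2.3) equals $\langle\zeta,v-u\rangle$. It therefore suffices to prove that

$$\psi(y):=\langle\zeta,y\rangle-(\lambda-c)r\|y\|\ge0\qquad\forall y\in M.$$

The function $\psi$ is concave and continuous, so we need only check the generators. We use the form

$$\psi(y)=\langle\zeta,y-u\rangle+(\lambda-c)r(r-\|y\|).$$

For a point $y=\pi_mu+s_m(tf_{m+1}+t'Jf_{m+1})$, direct calculation gives

$$\langle\zeta,y-u\rangle=\langle\gamma u+\alpha Ju,y-u\rangle=s_m^2\big[\tau(\gamma t+\alpha t')-\gamma\big].$$

By (4.4) and (4.5), it follows that

$$\psi(w_m)=s_m^2\,q\,(\alpha\tau-\gamma q)\ge0.$$

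Since $r(r-\|v_m\|)\ge\frac12(r^2-\|v_m\|^2)$, we also obtain

$$\psi(v_m)\ge\frac{s_m^2q}{1+q^2}\big[\alpha\tau^2-2\gamma q+(\lambda-c)q\big]=\frac{s_m^2q}{1+q^2}\big[\alpha\tau^2-(2\mu-c-\lambda)q\big]\ge0.$$

*Step 5. A projection need reveal only one new vector.* We claim that

$$z\perp f_i,\,Jf_i\ \text{ for all }i>m\quad\Longrightarrow\quad P_K[z]\cap K_m\ne\emptyset. \tag{4.6}$$

Nearest points of $K$ correspond to maximizers of $\varphi(y)=\langle z,y\rangle/\|y\|$ on $M$. For $z$ as in (4.6), we have $\langle z,y\rangle=\langle z,\pi_my\rangle$ on $M$.

Let $M'$ be the closed convex hull of the generators with index at least $m$. Every $y\in M'$ satisfies $\pi_my=\pi_mu$. Put $d=f_{m+1}+qJf_{m+1}$. Then

$$\langle v_m,d\rangle=\tau s_m,\qquad\langle w_m,d\rangle=(\tau+q^2)s_m,\qquad\langle v_j,d\rangle=\langle w_j,d\rangle=\tau s_m\quad(j>m).$$

So $\langle y,d\rangle\ge\tau s_m$ on $M'$. As $d\perp E_m$, this yields

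$$\|y-\pi_my\|\ge\frac{\tau s_m}{\|d\|}=\|v_m-\pi_mv_m\|\qquad\forall y\in M'. \tag{4.7}$$

Suppose first that $\max_M\varphi\ge0$. Write a maximizer as $y=y''+ty'$, where $y'\in M'$, $t\in[0,1]$, and $y''\in E_m$ is a nonnegative combination of the generators with index less than $m$, of total weight $1-t$. The point $y''+tv_m$ has the same image under $\pi_m$ as $y$. By (4.7), its norm is no larger. It is therefore also a maximizer, and it gives a point of $K_m$.

Suppose next that $\max_M\varphi=-\sigma<0$. The continuous convex function $\langle z,y\rangle+\sigma\|y\|$ has maximum $0$ on $M$, so its supremum over the generators is $0$. Each generator with index at least $m$ has the same inner product with $z$ as $w_m$, and has norm at most $r=\|w_m\|$. The supremum is thus attained at a generator with index at most $m$. That generator maximizes $\varphi$, and (4.6) follows.

*Step 6. Choice of the frame.* Run a given deterministic method on $T$ and $p_0$. When it announces $z_j$, for $1\le j\le N$, choose a unit vector $f_j$ orthogonal to

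$$E_{j-1},\qquad z_1,\dots,z_j,\qquad Jz_1,\dots,Jz_j.$$

Since $J$ is skew and $JE_{j-1}\subset E_{j-1}$, the unit vector $Jf_j$ is orthogonal to $E_{j-1}$, to $f_j$ and to $z_1,\dots,z_j$. The set $K_{j-1}$ is now determined. Answer with a point of $K_{j-1}$ nearest to $z_j$, or with the earlier answer if the query is a repetition.

After the output $z_{N+1}$ is announced, complete the frame in the same way, keeping all remaining $f_i$ and $Jf_i$ orthogonal to $z_1,\dots,z_{N+1}$.

For the resulting set $K$, claim (4.6) with $m=j-1$ shows that every answer was a nearest point of $K$. Since $K$ is compact, the answers extend to a selection $P$ on $H$. By Steps 2–4 we have an instance with solution $u$. Finally, $z_{N+1}\perp f_i$ for all $i>N$, so

$$\|z_{N+1}-u\|\ge\|u-\pi_Nu\|=sq^N.$$

Hence $e_N\ge sq^N$. Letting $q\uparrow q_*$ proves the formula for the limit.

For the last assertion, apply the lower bound with $r$ so small that $B\ge cr$ and $\Gamma<0$. Then $q_*=q_1$, which matches Step 1. □

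**Remark 4.2.** The number $q_2$ is the positive root of $\alpha q^2+2\Gamma q-\alpha$. Hence $q_2<q_1$ if and only if $2\Gamma>\gamma^2/\sqrt{\alpha^2+\gamma^2}$, which is (1.1).

For $c=0$, the factor $q_*$ equals $\sqrt{1-\mu^2/L^2}$ whenever $B/r\ge2\mu-\mu^2/L$. As $B/r\to0$, it tends to the factor $\sqrt{(L-\mu)/(L+\mu)}$ of [4].

For the inclusion (2.4) with $\|Tu\|\le B<\mu r$, take $c=B/r$. Then $\Gamma=\gamma=\mu-B/r$, and the optimal factor is $q_2$.

Definition 2.4 does not charge for computations with $T$. The next theorem shows that, for $L\ge2\mu$, two evaluations of $T$ per projection are enough, up to an absolute constant.

**Theorem 4.3.** Let $K$ be proximinal and let $u$ solve (2.3).

(i) For every $p_0\in H$, Algorithm 3.3 satisfies

$$\max\{\|p_n-u\|,\|x_n-u\|\}\le\frac5\gamma\big(L\|p_0-u\|+\|Tu\|\big)\exp\Big(-\frac{n\gamma^2}{150L^2}\Big).$$

(ii) Suppose also that $K$ is uniformly $r$-prox-regular, $\|Tu\|\le B$ and $\Gamma>0$. If $\|p_0-u\|\le\Gamma r/(3L)$, then Algorithm 3.4 satisfies

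$$\|p_n-u\|\le\|p_0-u\|\exp\Big(-\frac{n\Gamma}{8L}\Big).$$

Consequently, if $L\ge2\mu$, an explicit method converges on all instances of Definition 2.4 with asymptotic factor at most $q_*^{1/100}$.

**Proof.** (i) The operator $F$ is $\gamma/3$-strongly monotone and $L$-Lipschitz. Put $z^*=u-Tu/a$, so that $Fu+az^*=0$, and define

$$V_n=L\|p_n-u\|^2+\frac{3a^2}\gamma\|z_n-z^*\|^2.$$

Since $(a-c)/2=\gamma/3$, inequality (3.1) becomes

$$a\langle z_n-z^*,x_n-u\rangle\ge\frac\gamma3\|x_n-u\|^2. \tag{4.8}$$

Lemma 2.3 with $\xi=az_n$ gives

$$L\|p_{n+1}-u\|^2\le L\|p_n-u\|^2-\frac{3L}4\|y_n-p_n\|^2-\frac\gamma3\|y_n-u\|^2-a\langle z_n-z^*,y_n-u\rangle.$$

The update of $z_n$ gives

$$\frac{3a^2}\gamma\|z_{n+1}-z^*\|^2=\frac{3a^2}\gamma\|z_n-z^*\|^2+a\langle z_n-z^*,y_n-x_n\rangle+\frac\gamma{12}\|y_n-x_n\|^2.$$

Add these two relations, and use (4.8) and $\|y_n-x_n\|^2\le2\|y_n-u\|^2+2\|x_n-u\|^2$. The result is

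$$V_{n+1}\le V_n-\frac{3L}4\|y_n-p_n\|^2-\frac\gamma6\|y_n-u\|^2-\frac\gamma6\|x_n-u\|^2. \tag{4.9}$$

By the definition of $y_n$,

$$a(z_n-z^*)=2L(p_n-y_n)-(Fp_n-Fu).$$

The norm of this vector is at most $3L\|y_n-p_n\|+L\|y_n-u\|$. As $\gamma\le L$, it follows that

$$V_n\le\frac{L^2}\gamma\big(56\|y_n-p_n\|^2+8\|y_n-u\|^2\big).$$

Comparison with (4.9) yields

$$V_{n+1}\le\Big(1-\frac{\gamma^2}{75L^2}\Big)V_n.$$

By the definition of $V_n$ and by (4.9), both $\|p_n-u\|^2$ and $\|x_n-u\|^2$ are at most $6V_n/\gamma$. Since $V_0\le4(L\|p_0-u\|+\|Tu\|)^2/\gamma$, part (i) follows.

(ii) Assume $\|p_n-u\|\le\Gamma r/(3L)$ and put $\xi_n=2L(p_n-x_n)-Tp_n$. Because $x_n$ is a nearest point,

$$\|\xi_n\|\le\|2L(p_n-u)-Tp_n\|\le B+3L\|p_n-u\|\le B+\Gamma r.$$

Strong monotonicity and (3.2) then give $\langle Tx_n+\xi_n,x_n-u\rangle\ge\frac\Gamma2\|x_n-u\|^2$. By Lemma 2.3 with $F=T$,

$$L\|p_{n+1}-u\|^2\le L\|p_n-u\|^2-\frac{3L}4\|x_n-p_n\|^2-\frac\Gamma2\|x_n-u\|^2\le\Big(L-\frac\Gamma4\Big)\|p_n-u\|^2.$$

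Induction proves (ii).

Finally, let $L\ge2\mu$, so that $\alpha^2\ge3L^2/4$. Then

$$\log\frac1{q_1}\le\frac{\gamma^2}{2\alpha^2}\le100\cdot\frac{\gamma^2}{150L^2},$$

and, when $\Gamma>0$,

$$\log\frac1{q_2}=\operatorname{arsinh}\frac\Gamma\alpha\le\frac\Gamma\alpha\le100\cdot\frac\Gamma{8L}.$$

If $q_*=q_1$, use Algorithm 3.3. Otherwise run it until (i) guarantees the hypothesis of (ii), and then switch to Algorithm 3.4. □

We return to the system (2.2). Put

$$S_1(x,y)=g(y)-\rho T_1(y,x),\qquad S_2(x,y)=h(x)-\eta T_2(x,y).$$

**Theorem 4.4.** Let $K$ be proximinal. Suppose that, on $H\times H$,

$$\|S_i(x,y)-S_i(x',y')\|\le\theta_{i1}\|x-x'\|+\theta_{i2}\|y-y'\|,\qquad i=1,2,$$

where $\theta_{11},\theta_{22}\ge0$ and $\theta_{12},\theta_{21}>0$. Assume that the spectral radius $\theta$ of the matrix $(\theta_{ij})$ satisfies $\theta<1-c$. Then (2.2) has at most one solution. If it has one, Algorithms 3.2 and 3.3 converge to it linearly from every starting pair, when applied on $K\times K$ with

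$$T=I-(S_1,S_2),\qquad\mu=1-\theta,\qquad L=1+\theta.$$

**Proof.** Give $H\times H$ the Hilbert norm defined by

$$\|(x,y)\|^2=\theta_{21}\|x\|^2+\theta_{12}\|y\|^2.$$

The Lipschitz constant of $(S_1,S_2)$ in this norm is at most the Euclidean operator norm of

$$\begin{pmatrix}\theta_{11}&\sqrt{\theta_{12}\theta_{21}}\\ \sqrt{\theta_{12}\theta_{21}}&\theta_{22}\end{pmatrix}.$$

This matrix is symmetric and similar to $(\theta_{ij})$, so its norm is $\theta$. Hence $T$ is $(1-\theta)$-strongly monotone and $(1+\theta)$-Lipschitz, with $c<\mu<L$.

Projection onto $K\times K$ acts componentwise. Problem (2.3) on $K\times K$ is a weighted sum of (2.2a) and (2.2b), and varying one test point at a time shows that it is equivalent to the pair. Now apply Remark 2.1 and Theorems 4.1(i) and 4.3(i). □

**Remark 4.3.** Conditions (4.1)–(4.2) of [10] are used there to obtain the estimates above with $\theta_{11}=\theta_{22}=0$ and $\theta_{12},\theta_{21}<1-r'/r$, where $r'$ is the radius of the tube. Suppose these estimates hold on $H\times H$ and $K$ is proximinal and uniformly $r$-prox-regular. Suppose also that a solution satisfies

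$$\|S_1(x^*,y^*)-x^*\|\le r',\qquad\|S_2(x^*,y^*)-y^*\|\le r'.$$

It then solves (2.2) with $c=r'/r$, and Theorem 4.4 applies. The tube condition is thus needed only at the solution.

The bound $\theta<1-c$ cannot be relaxed. For $c<1$, take a sphere $K$ about the origin, $S_1(x,y)=(1-c)y$ and $S_2(x,y)=(1-c)x$. Then $\theta=1-c$, and every pair $(x,x)$ with $x\in K$ is a solution.

**Remark 4.4.** All the convergence results assume that a solution exists and that the operators can be evaluated outside $K$. The lower bound concerns deterministic methods in infinite dimension, with ties between nearest points resolved by the instance. We have not determined the optimal factor for randomized methods or in a fixed finite dimension.

## References

1. Stampacchia, G: Formes bilinéaires coercitives sur les ensembles convexes. C R Acad Sci Paris. **258**, 4413–4416 (1964)
2. Lions, JL, Stampacchia, G: Variational inequalities. Commun Pure Appl Math. **20**, 493–519 (1967)
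3. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal. **16**, 964–979 (1979)
4. Giselsson, P: Tight global linear convergence rate bounds for Douglas–Rachford splitting. J Fixed Point Theory Appl. **19**, 2241–2270 (2017)
5. Clarke, FH, Stern, RJ, Wolenski, PR: Proximal smoothness and the lower-$C^2$ property. J Convex Anal. **2**, 117–144 (1995)
6. Poliquin, RA, Rockafellar, RT, Thibault, L: Local differentiability of distance functions. Trans Am Math Soc. **352**, 5231–5249 (2000)
7. Bounkhel, M, Tadj, L, Hamdi, A: Iterative schemes to solve nonconvex variational problems. J Inequal Pure Appl Math. **4**, 1–14 (2003)
8. Noor, MA: Projection methods for nonconvex variational inequalities. Optim Lett. **3**, 411–418 (2009)
9. Wen, DJ: Projection methods for a generalized system of nonconvex variational inequalities with different nonlinear operators. Nonlinear Anal. **73**, 2292–2297 (2010)
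10. Wen, DJ, Long, XJ, Gong, QF: Convergence analysis of projection methods for a new system of general nonconvex variational inequalities. Fixed Point Theory Appl. **2012**, 59 (2012)
11. Ansari, QH, Balooee, J: Predictor-corrector methods for general regularized nonconvex variational inequalities. J Optim Theory Appl. **159**, 473–488 (2013)
12. Ansari, QH, Balooee, J: On a system of regularized nonconvex variational inequalities, pp. 161–177. Publication record: https://pure.kfupm.edu.sa/en/publications/on-a-system-of-regularized-nonconvex-variational-inequalities/
13. Asplund, E: Čebyšev sets in Hilbert space. Trans Am Math Soc. **144**, 235–240 (1969)
14. Barber, RF, Ha, W: Gradient descent with nonconvex constraints: local concavity determines convergence. Inf Inference. **7**, 755–806 (2018)
15. Blumensath, T: Sampling and reconstructing signals from a union of linear subspaces. IEEE Trans Inf Theory. **57**, 4660–4671 (2011)
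16. Dao, MN, Phan, HM: Adaptive Douglas–Rachford splitting algorithm for the sum of two operators. SIAM J Optim. **29**, 2697–2724 (2019)
17. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. Math Program. **184**, 71–120 (2020)
19. Zhang, J, Hong, M, Zhang, S: On lower iteration complexity bounds for the convex concave saddle point problems. Math Program. **194**, 901–935 (2022)
20. Tseng, P: A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim. **38**, 431–446 (2000)
21. Li, G, Liu, T, Pong, TK: Peaceman–Rachford splitting for a class of nonconvex optimization problems. Comput Optim Appl. **68**, 407–436 (2017)
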